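# Mixed variational inequalities with $P_0$-mappings: existence and uniqueness by elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixed variational inequalities on a closed, possibly unbounded box, with a continuous $P_0$ cost mapping and a continuous separable convex function. Konnov and Volotskaya showed that the solution exists and is unique if the function is strongly convex. We prove this by eliminating one variable at a time with the intermediate value theorem. The same method gives their theorems for differentiable mappings, in which a $P$-condition on a block of the Jacobian replaces strong convexity in the corresponding variables. Their $Z$-matrix assumption turns out to be unnecessary.

## 1. Introduction

Many equilibrium models with nonsmooth costs or multivalued supply can be written as a *mixed variational inequality* (MVI): find $x^*\in K$ such that
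$$\langle G(x^*),x-x^*\rangle+f(x)-f(x^*)\ge 0\quad\forall x\in K. \tag{1.1}$$
In such models $K$ is often a box, $f$ is convex and separable, and the continuous mapping $G$ is a $P_0$-mapping without being monotone. For this setting, Konnov and Volotskaya [12, Theorem 4.6] proved that strong convexity of $f$ guarantees a unique solution. They also gave versions for differentiable $G$ in which only part of $f$ is strongly convex [12, Theorems 4.7 and 4.8].

Their proofs on unbounded boxes reduce the problem to an existence theorem for strict $P$-mappings, which is quoted from [11]. Closely related results for regularized problems were obtained by Facchinei and Kanzow [6] with a merit function, and by Ravindran and Gowda [15] with degree theory; see also [1, 7, 13]. The shortest route that we know from this literature has three parts. One solves truncated problems by Brouwer's theorem, bounds their solutions by a subsequence argument based on the $P_0$ property, and proves uniqueness separately.

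In this paper, we replace all three parts with one induction. We write (1.1) as $x=T(x)$, where $-T$ is a $P_0$-mapping, and solve the first equation for the first variable. The remaining system is of the same kind, because two points that solve the first equation can never satisfy the $P_0$ condition through the first index. No fixed point theorem, degree, merit function, truncation, or coercivity estimate for the system is needed, and no result of [11, 12] is used.

Elimination itself is classical. It underlies Dini's proof of the implicit function theorem (see [5]), and related ideas occur in nonlinear principal pivoting [3] and in global solvability theorems for network equations [9, 16]. Our induction step is a nonlinear counterpart of the fact that Schur complements of $P$-matrices are $P$-matrices [4]; inverses and subfunctions of $P$-mappings were studied in [14]. Our contribution is the resulting short proof of the theorems of [12], which we have not found in the literature.

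In what follows, $I_k$ is the $k\times k$ unit matrix. For differentiable $G$, we denote by $A_k(x)$ the leading $k\times k$ block of the Jacobian $\nabla G(x)$. A function $g$ on an interval is *convex with constant* $\tau\ge0$ if $g(t)-\tau t^2/2$ is convex, and *strongly convex* if this holds for some $\tau>0$.

## 2. Technical preliminaries

We use the following standing assumptions, which are implied by those of [12]:

- **(A1)** $K=\prod_{i=1}^nK_i$, where each $K_i\subseteq\mathbb R$ is a nonempty closed interval, possibly unbounded;
- **(A2)** $G:K\to\mathbb R^n$ is continuous;
- **(A3)** $f(x)=\sum_{i=1}^n f_i(x_i)$, where each $f_i:K_i\to\mathbb R$ is convex and continuous.

**Definition 2.1** (see [14]). A mapping $F:K\to\mathbb R^n$ is a *$P_0$-mapping* if, for all distinct $x,y\in K$, there is an index $i$ such that
$$x_i\ne y_i,\qquad (x_i-y_i)\bigl(F_i(x)-F_i(y)\bigr)\ge0 .$$

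A point $x\in K$ solves (1.1) if and only if, for every $i$,
$$x_i\ \text{ minimizes }\ t\mapsto G_i(x)t+f_i(t)\ \text{ over }K_i. \tag{C$_i$}$$
For necessity, vary one coordinate in (1.1); for sufficiency, sum over $i$. We recall the standard properties of such scalar problems.

**Lemma 2.2.** *Let $g$ be continuous and convex with constant $\tau\ge0$ on a nonempty closed interval $J$.*

(i) *If $u$ and $v$ minimize $st+g(t)$ and $s't+g(t)$ over $t\in J$, respectively, then $(s-s')(u-v)\le-\tau(u-v)^2$.*

(ii) *If $\tau>0$, then $st+g(t)$ has a unique minimizer $b(s)$ on $J$ for every $s\in\mathbb R$. The function $b$ is nonincreasing and Lipschitz with constant $1/\tau$.*

*Proof.* Put $q(t)=st+g(t)$. For $0<\lambda<1$,
$$q(u)\le q\bigl((1-\lambda)u+\lambda v\bigr)\le(1-\lambda)q(u)+\lambda q(v)-\tfrac\tau2\lambda(1-\lambda)(u-v)^2.$$
Letting $\lambda\to0$ after division by $\lambda$ gives $q(v)-q(u)\ge\frac\tau2(u-v)^2$. Adding the corresponding inequality for $s'$ proves (i). If $\tau>0$, then $q$ attains its minimum, since it is bounded below by $\tau t^2/2$ plus an affine function. The rest of (ii) follows from (i). □

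This is all that Theorem 3.2 requires. The remaining facts serve the case of partial strong convexity.

**Lemma 2.3.** *Let $a\in\mathbb R$ be such that $f_i(t)+at^2/2$ is convex. Replacing $G_i(x)$ with $G_i(x)-ax_i$ and $f_i(t)$ with $f_i(t)+at^2/2$ does not change condition $(\mathrm C_i)$.*

*Proof.* The function to be minimized changes by $a(t-x_i)^2/2$ plus a constant. It remains convex and keeps its one-sided derivatives at $x_i$. □

A square matrix is a *$P$-matrix* (resp., *$P_0$-matrix*) if all its principal minors are positive (resp., nonnegative). We use the sign criterion of Fiedler and Pták [8]: *$A$ is a $P$-matrix if and only if $\max_i d_i(Ad)_i>0$ for every $d\neq0$.*

**Lemma 2.4.** *Let $A$ be a $P_0$-matrix and $D$ a nonnegative diagonal matrix. If the principal submatrix of $A$ on $N=\{i\mid D_{ii}=0\}$ is a $P$-matrix or is empty, then $A+D$ is a $P$-matrix.*

*Proof.* The principal minor of $A+D$ on an index set $S$ equals $\sum_{R\subseteq S}\det A_{RR}\prod_{i\in S\setminus R}D_{ii}$, where the empty determinant is $1$. All terms are nonnegative, and the term with $R=S\cap N$ is positive. □

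## 3. General existence and uniqueness results

Throughout this section, (A1)–(A3) are assumed. The proofs are collected in the appendix. We start with the elimination principle.

**Proposition 3.1.** *If $T:K\to K$ is continuous and $-T$ is a $P_0$-mapping, then $T$ has exactly one fixed point.*

The main theorem follows from it in a few lines.

**Theorem 3.2** ([12, Theorem 4.6]). *If $G$ is a $P_0$-mapping and every $f_i$ is strongly convex, then MVI (1.1) has exactly one solution.*

The same argument gives [12, Theorem 4.4 and Corollary 4.5].

**Corollary 3.3.** *If $G$ is a $P_0$-mapping and every $f_i$ is strictly convex, then MVI (1.1) has at most one solution. It has exactly one if $K$ is also bounded.*

We turn to the case where only some of the $f_i$ are strongly convex. Elimination compares only special pairs of points. Call $(x,y)\in K\times K$ an *$m$-pair* if both points satisfy $(\mathrm C_i)$ for all $i<m$, while $x_m>y_m$ and $x_i=y_i$ for all $i>m$. A local condition on these pairs is enough.

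**Proposition 3.4.** *Let $\varepsilon\ge0$, and let $K$ be bounded if $\varepsilon=0$. Suppose that each $y\in K$ has a neighbourhood $U$ such that*
$$G_m(x)-G_m(y)>\varepsilon(x_m-y_m) \tag{3.1}$$
*for every $m$ and every $m$-pair $(x,y)$ with $x\in U$. Then MVI (1.1) has exactly one solution.*

Since (3.1) is local, it can be read off from the Jacobian without the Gale–Nikaido theorem [10].

**Theorem 3.5.** *Let $G$ be a differentiable $P_0$-mapping, and let $f_{k+1},\dots,f_n$ be strongly convex for some $0\le k\le n$. Suppose that there is $\varepsilon\ge0$ such that $A_k(x)-\varepsilon I_k$ is a $P$-matrix for all $x\in K$. If $\varepsilon>0$ or $K$ is bounded, then MVI (1.1) has exactly one solution.*

The case $\varepsilon>0$ contains [12, Theorem 4.7], and the bounded case contains [12, Theorem 4.8]. Both of those theorems also require $\nabla G(x)$ to be a $Z$-matrix, that is, to have nonpositive off-diagonal entries.

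**Remark 3.6.** The proof of Theorem 4.7 in [12] adds $\eta x_i$ to $G_i$ for $i>k$, with $\eta>0$. It then asserts that the resulting mapping $\tilde G$ is a strict $P$-mapping, which requires $\tilde G-\gamma I_n$ to be $P_0$ for some $\gamma>0$. This step can fail. Take $K=\mathbb R^2_+$, $k=1$, and
$$G(x)=\bigl(x_1-x_2,\ (x_2-x_1)^3\bigr).$$
Then $G$ is $P_0$ (use an index maximizing $|x_i-y_i|$), $\nabla G$ is a $Z$-matrix, and $A_1=1$. However, for every $\gamma>0$,
$$\det\bigl(\nabla\tilde G(x)-\gamma I_2\bigr)=(1-\gamma)(\eta-\gamma)-3\gamma(x_2-x_1)^2$$
takes negative values, which is impossible for the Jacobian of a $P_0$-mapping. The proof of Theorem 3.5 avoids this step.

## 4. Application to the economic equilibrium models

For the two models of [12], the $P_0$ property can be checked without Jacobians. The first argument below is the classical scaling argument for gross substitutes; see [2].

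**Proposition 4.1.** *The mapping $G$ is $P_0$ in each of the following cases.*

(i) *(Walrasian model.) The box $K$ lies in the open positive orthant and $G=-D$. On that orthant, the demand $D$ is continuous and homogeneous of degree zero, and $D_i$ is nondecreasing in $x_j$ for $j\ne i$.*

(ii) *(Oligopolistic model.) $K\subseteq\mathbb R^n_+$ and $G_i(x)=-p(\sigma_x)-x_ip'(\sigma_x)$, where $\sigma_x=\sum_jx_j$. On $\mathbb R_+$, the price $p$ is continuously differentiable and nonincreasing, and $\mu(\sigma)=\sigma p(\sigma)$ is concave.*

*Hence, in both cases, (1.1) has exactly one solution if every $f_i$ is strongly convex.*

*Proof.* Take distinct $x,y\in K$, ordered so that $\sigma_x\ge\sigma_y$. Among the indices with $x_i>0$, choose one maximizing $\lambda=x_i/y_i\in(0,+\infty]$. Then $x_i>y_i$, and we must show that $G_i(x)\ge G_i(y)$.

In case (i), $x\le\lambda y$ with equality in coordinate $i$. Thus $D_i(x)\le D_i(\lambda y)=D_i(y)$.

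In case (ii), $G_i(x)=H(\sigma_x,x_i/\sigma_x)$, where
$$H(\sigma,\theta)=-p(\sigma)-\theta\sigma p'(\sigma)=-(1-\theta)p(\sigma)-\theta\mu'(\sigma).$$
These two expressions show that $H$ is nondecreasing in $\theta\in[0,1]$ and in $\sigma\ge0$. If $y\ne0$, the choice of $i$ gives $x_i/\sigma_x\ge y_i/\sigma_y$. If $y=0$, then $G_i(y)=H(0,0)$. In either case $G_i(x)\ge G_i(y)$.

The last assertion follows from Theorem 3.2. □

## 5. Concluding remarks

We have reduced the existence and uniqueness theorems above to the successive solution of monotone scalar equations. Since the intervals $K_i$ need not be bounded in Proposition 3.1, unbounded boxes cause no additional work in Theorem 3.2. The method depends on the product structure of $K$ and the separability of $f$, and we make no claim for general convex feasible sets.

## Appendix

In both inductions, we write $x=(t,z)$ with $t\in K_1$ and $z\in K'=K_2\times\dots\times K_n$. For $n=1$, the variable $z$ is absent.

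*Proof of Proposition 3.1.* We use induction on $n$. By assumption, any distinct $x,y\in K$ admit an index $i$ with
$$x_i\ne y_i,\qquad (x_i-y_i)\bigl(T_i(x)-T_i(y)\bigr)\le0. \tag{A.1}$$
For points differing only in the first coordinate, this says that $T_1(\cdot,z)$ is nonincreasing. Hence $h(t,z)=t-T_1(t,z)$ is strictly increasing in $t$. For any $a\in K_1$ and $a'=T_1(a,z)\in K_1$, we have
$$h(a,z)\,h(a',z)=(a-a')\bigl(T_1(a,z)-T_1(a',z)\bigr)\le0 .$$
So $h(\cdot,z)$ has exactly one zero $\varphi(z)$, and it lies between $a$ and $a'$. This settles the case $n=1$.

For $n>1$, taking $a=\varphi(w)$ with $w\in K'$ gives
$$|\varphi(z)-\varphi(w)|\le\bigl|T_1(\varphi(w),z)-T_1(\varphi(w),w)\bigr|,$$
so $\varphi$ is continuous. Define the continuous mapping $T':K'\to K'$ by
$$T'_i(z)=T_i(\varphi(z),z),\qquad i=2,\dots,n.$$
For $z\ne w$, apply (A.1) to $x=(\varphi(z),z)$ and $y=(\varphi(w),w)$. The index cannot be $1$, because
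$$(x_1-y_1)\bigl(T_1(x)-T_1(y)\bigr)=(x_1-y_1)^2.$$
Thus $-T'$ is a $P_0$-mapping, and $T'$ has exactly one fixed point by induction. The fixed points of $T$ are precisely the points $(\varphi(z),z)$ with $T'(z)=z$. □

*Proof of Theorem 3.2.* Let $b_i(s)$ be the minimizer of $st+f_i(t)$ over $K_i$, and put $T_i(x)=b_i(G_i(x))$. By $(\mathrm C_i)$, the solutions of (1.1) are the fixed points of $T:K\to K$. By Lemma 2.2, each $b_i$ is continuous and nonincreasing. Hence $T$ is continuous, and any index given by the $P_0$ property of $G$ satisfies (A.1). Proposition 3.1 applies. □

*Proof of Corollary 3.3.* Let $K$ be bounded. Each $b_i$ is well defined by compactness and strict convexity, and nonincreasing by Lemma 2.2(i). It is continuous, because $K_i$ is compact and a limit of minimizers is a minimizer. So the preceding proof applies. For general $K$, any two solutions also solve the problem on the smallest box containing them, and therefore coincide. □

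*Proof of Proposition 3.4.* We again use induction on $n$. Fix $z$ and put $\psi(t)=G_1(t,z)-\varepsilon t$. By (3.1) with $m=1$, we have $\psi(t')>\psi(t)$ whenever $t'\in K_1$ is slightly greater than $t$. Thus the maximum of $\psi$ on any compact subinterval is attained only at the right endpoint, so $\psi$ is strictly increasing.

Put $\rho=\varepsilon$ if $\varepsilon>0$, and $\rho=1$ otherwise. Let $b(s)$ minimize $st+f_1(t)+\rho t^2/2$ over $K_1$, and set
$$T_1(t,z)=b\bigl(G_1(t,z)-\rho t\bigr),\qquad h(t,z)=t-T_1(t,z).$$
By Lemma 2.3, condition $(\mathrm C_1)$ is equivalent to $h(t,z)=0$. We claim that $h(\cdot,z)$ is strictly increasing and has a zero.

- If $\varepsilon>0$, then $T_1(\cdot,z)=b\circ\psi$ is nonincreasing. The claim follows as in the proof of Proposition 3.1.
- If $\varepsilon=0$, then passing from $t$ to $t'>t$ lowers the argument $\psi(t)-t$ of $b$ by less than $t'-t$, if at all. Since $b$ is nonincreasing and $1$-Lipschitz, $h(t',z)>h(t,z)$. Also, $h\le0$ at the left endpoint of the compact interval $K_1$ and $h\ge0$ at the right one.

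This settles the case $n=1$. For $n>1$, let $\varphi(z)$ be the zero. The function $\varphi$ is continuous, because for every $c\in K_1$ the sets
$$\{z\mid\varphi(z)<c\}=\{z\mid h(c,z)>0\},\qquad\{z\mid\varphi(z)>c\}=\{z\mid h(c,z)<0\}$$
are open in $K'$.

Consider the MVI on $K'$ with data $G_i(\varphi(z),z)$ and $f_i$, $i=2,\dots,n$. The continuous map $z\mapsto(\varphi(z),z)$ is a bijection from $K'$ onto the set of points satisfying $(\mathrm C_1)$. It preserves each condition $(\mathrm C_i)$ with $i\ge2$. It therefore matches the solutions of the two problems and takes $m$-pairs to $m$-pairs. By continuity, the reduced problem inherits the local condition (3.1), and induction completes the proof. □

*Proof of Theorem 3.5.* Coordinates for which $K_i$ is a single point can be deleted without affecting the assumptions, so we suppose that there are none. Let $\tau>0$ be a common convexity constant of $f_{k+1},\dots,f_n$. By Lemma 2.4, we may replace $\varepsilon$ with $\min\{\varepsilon,\tau/2\}$. For $i>k$, put
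$$\tilde G_i(x)=G_i(x)+\tau x_i,\qquad \tilde f_i(t)=f_i(t)-\tau t^2/2,$$
and leave the other components unchanged. By Lemma 2.3, it suffices to verify (3.1) for the problem with data $\tilde G,\tilde f$. Fix $y\in K$ and $m$.

First we recall why $A=\nabla G(y)$ is a $P_0$-matrix (cf. [14]). Any $d\ne0$ can be written as $u-v$ with $y+su,\ y+sv\in K$ for all small $s>0$. Apply Definition 2.1 to these two points, and let $s\to0$ along a sequence on which the index is constant. This gives $i$ with $d_i\ne0$ and $d_i(Ad)_i\ge0$. By the sign criterion, $A+\delta I_n$ is a $P$-matrix for every $\delta>0$, and we let $\delta\to0$.

Let $B$ be the leading $m\times m$ block of $\nabla\tilde G(y)$, with $\varepsilon$ subtracted from its last diagonal entry. Then
$$B=\begin{cases}\bigl(A_m(y)-\varepsilon I_m\bigr)+\operatorname{diag}(\varepsilon,\dots,\varepsilon,0),& m\le k,\\[2pt] A_m(y)+\operatorname{diag}(\underbrace{0,\dots,0}_{k},\tau,\dots,\tau,\tau-\varepsilon),& m>k.\end{cases}$$
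Lemma 2.4 shows that $A_k(y)$ is a $P$-matrix, and then that $B$ is one in both cases. By the sign criterion and compactness of the unit sphere, there is $c>0$ such that $\max_id_i(Bd)_i\ge c\|d\|^2$ for all $d\in\mathbb R^m$.

For an $m$-pair $(x,y)$, put $d=(x_i-y_i)_{i\le m}$ and
$$r_i=d_i\bigl(\tilde G_i(x)-\tilde G_i(y)\bigr)\quad(i<m),\qquad r_m=d_m\bigl(\tilde G_m(x)-\tilde G_m(y)-\varepsilon d_m\bigr).$$
Differentiability at $y$ gives $r_i=d_i(Bd)_i+o(\|d\|^2)$. Hence some $r_i$ is positive when $x$ is close enough to $y$. For $i<m$, both points satisfy $(\mathrm C_i)$, so $r_i\le0$ by Lemma 2.2(i). Therefore $r_m>0$, which is (3.1) for $\tilde G$. Proposition 3.4 now yields the result. □
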